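# The Number of Permutation Masks Needed to Remove Every $r$-Chunk Hole of a Random Self Set

Claude

*Autonomous unpublished manuscript*

***Abstract*— A complete set of $r$-chunk detectors accepts the crossover closure of its sample. This closure may contain holes, which are strings that lie outside the sample but cannot be detected. Permutation masks reduce the number of holes by applying the match rule under several orderings of the bits. This paper determines how many masks remove all holes when self consists of $n$ uniformly random binary strings of length $l$, in the limit $r\to\infty$ with $l/r\to\infty$ and $\ln l=o(r)$. For masks chosen before the sample is seen, the best threshold is $n=2^{r/2+o(r)}$ with one mask, $n\sim3\cdot2^r(\ln r)/r$ with two, and $n\sim\lambda_k2^r$ with any fixed number $k\ge3$. The constant $\lambda_k$ solves an explicit equation, and $\lambda_3\approx0.608$. Random masks with disjoint ends attain these thresholds. For $k\ge3$, no masks do better, even if they are tailored to the sample. For random masks with disjoint ends and $n$ proportional to $2^r$, the typical number of holes is also found to exponential order, away from two critical densities.**

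***Index Terms*— Negative detection, crossover closure, permutation masks, holes, sharp threshold.**

| Symbol | Meaning |
|---|---|
| $l,\ r,\ t$ | String length, window size, and number $t=l-r+1$ of windows per mask. |
| $U$ | The set $\{0,1\}^l$. |
| $S,\ n$ | The self sample and its size. |
| $\Pi,\ k$ | A family of masks and its size. |
| $CC_\Pi(S)$ | The strings accepted under every mask in $\Pi$. |
| $H$ | The set $CC_\Pi(S)\setminus S$ of holes. |
| $\lambda$ | The load: the mean number of sample strings per pattern in a window. |
| $z(\lambda)$ | The root of equation (1). |
| $\lambda_k$ | The load at which $z^{k-1}=2$. |

## I. Introduction

A detector that inspects $r$ contiguous bits cannot distinguish a self string from a string spliced together out of overlapping self strings. Esponda, Forrest and Helman [1] showed that the strings accepted by $r$-chunk detection form exactly the *crossover closure* of the sample. They estimated its size for a random sample, and they studied *permutation masks* as a way to shrink it. They also gave a small example in which a hole survives every mask.

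That example leaves open what happens for a typical sample. There are about $l^r/r!$ sets of $r$ positions, and a bounded number of masks inspects only $O(l)$ of them. Can so few masks remove *every* hole of a large random self set, and if so, how many are needed?

We answer this question for $n$ independent uniform binary strings, as $r\to\infty$ with $l/r\to\infty$ and $\ln l=o(r)$. The answer is governed by the unique root $z=z(\lambda)\in(1,2)$ of

$$\sum_{j\ge1}\frac{\lambda^j}{j!\,(1-z2^{-j})}=\frac1{z-1}.\tag{1}$$

Suppose that $n/2^r\to\lambda>0$ and that $\ln2/\ln z$ is not an integer. Then, with probability tending to one, the least number of masks that leaves no hole is

$$\left\lfloor\frac{\ln2}{\ln z(\lambda)}\right\rfloor+2 .$$

The minimum here is over all masks, including masks chosen after seeing the sample. The number does not depend on $l$. For example, four masks are necessary and sufficient at $n\approx(\ln2)2^r$, where [1] places the break-even point between positive and negative detection.

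One and two masks behave differently. A single mask fixed in advance has holes once $n$ passes $2^{r/2+o(r)}$. A good second mask raises the threshold to $3\cdot2^r(\ln r)/r$, which asymptotically halves the window size needed for a given sample. The third mask is the first to make the threshold proportional to $2^r$.

The threshold is set by the simplest holes: a self string with one bit flipped at the end of a mask. That mask sees the flipped bit in only one window, so $k$ masks do the work of $k-1$. Most of the proof consists in showing that, for well-separated masks, no other kind of hole appears earlier.

## II. Related Work

Negative selection was introduced in [2], and holes were identified and counted in [3]. Hofmeyr and Forrest [4] proposed permutation masks and found experimentally that they improve detection. The closest earlier work is [1], which proves that masks add recognition power and gives an approximate recurrence for the closure under one mask. Stibor, Timmis and Eckert [5] showed that random masks scatter the generalization of structured data. Tate and Grochow [6] study algorithms and complexity for recovering a set of strings from all its projections of a given size. We know of no earlier threshold for the disappearance of holes under two or more masks.

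The behavior of one mask is a birthday phenomenon. It is familiar from the reconstruction of one random sequence [7], or several [8], from substrings whose locations are unknown. In that setting, Preparata, Frieze and Upfal [9] overcame the birthday barrier with gapped probes. Our second mask plays a similar role, although the model and proofs are different. Intersecting two trellises through a permutation is also the idea behind turbo codes [10].

The Markov chain of Section IV is the Poisson integer autoregressive process [11], a discrete infinite-server queue. The analysis of busy periods in such queues is classical [12]. We derive the bounds we need directly, because their dependence on $\lambda$ matters.

## III. A Random Model for Self and Masks

### A. Holes Under Several Masks

A *mask* $\pi$ is an ordering of the $l$ positions, and position $\pi(i)$ occupies *place* $i$. Its windows are the sets $\{\pi(i),\dots,\pi(i+r-1)\}$ for $1\le i\le t$. Windows of different masks are regarded as distinct. A *run* is a set of consecutive windows of one mask. The runs of a set $Y$ of windows are the maximal runs contained in $Y$.

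A string $u$ *matches* $x$ on a window $w$ if $u[w]=x[w]$. A collection of strings *covers $Y$ at $x$* if, for every $w\in Y$, some member matches $x$ on $w$.

**Definition:** For a family $\Pi$ of $k$ masks, $CC_\Pi(S)$ is the set of strings $x$ at which $S$ covers all $kt$ windows. The set of holes is $H=CC_\Pi(S)\setminus S$.

Thus $CC_\Pi(S)$ is the intersection of the $k$ crossover closures. By [1], it is the language accepted under either negative disjunctive or positive conjunctive $r$-chunk detection, applied with every mask.

The following assumptions hold throughout:

- $r\to\infty$, $l/r\to\infty$, $\ln l=o(r)$, and $k$ is fixed.
- $S$ consists of $n=O(2^r)$ independent uniform members of $U$.

We write w.h.p. for "with probability tending to one." Since $n^2(l+1)2^{-l}\to0$, w.h.p. any two members of $S$ differ in at least two positions.

**Example (one mask):** Fix a mask. If $n^2l2^{-r}\to0$, then w.h.p. no two members of $S$ agree in $r-1$ consecutive places. Consecutive windows of an accepted string are then matched by the same member, so there are no holes. If $n^22^{-r}\to\infty$, then w.h.p. two members differ in place 1 and agree in places $2,\dots,r$. This follows from Chebyshev's inequality, since the events for different pairs are pairwise independent. Flipping the first bit of either string gives a hole. The threshold is therefore $2^{r/2+o(r)}$.

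### B. Probabilistic Tools

A *Poisson sample of load $\lambda$* contains each $u\in U$ an independent Poisson number of times, with mean $\lambda2^{r-l}$. Its size is Poisson with mean $\lambda2^r$. When this mean tends to infinity, we can couple the samples so that w.h.p. the Poisson sample is contained in $S$ if $n\ge(1+\epsilon)\lambda2^r$, and contains $S$ if $n\le(1-\epsilon)\lambda2^r$, for fixed $\epsilon>0$. The probability of covering a set of windows at $x$ does not depend on $x$.

We use three published inequalities.

1. *Harris* [13]. Increasing events determined by independent random variables are positively correlated.
2. *Hoeffding* [14]. The intersection of a fixed set of $p$ positions with a uniform set of $p'$ positions differs in size from $pp'/l$ by more than $d$ with probability at most $2e^{-2d^2/p}$.
3. *McDiarmid and Reed* [15]. Let $Z\ge0$ be a function of independent variables, and let $Z_u$ be its infimum over the variable with index $u$. If $0\le Z-Z_u\le1$ for all $u$ and $\sum_u(Z-Z_u)\le aZ$, then $\Pr\{Z\le EZ-d\}\le\exp(-d^2/(2aEZ+2d/3))$. In particular, $\Pr\{Z\le EZ/2\}\le e^{-EZ/(10a)}$ when $a\ge1$.

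### C. Separated Masks

The *end zone* of a mask consists of the positions in its first $r$ and last $r$ places. Every other position lies in exactly $r$ of its windows. A *region* of a mask is a union of its windows. A region of size $p$ is a union of at most $p/r$ intervals of places, so each mask has at most $l^{2p/r}=e^{o(p)}$ such regions. Put $\eta=(r^{-1}\ln l+r/l)^{1/4}$, which tends to zero.

**Definition:** A family of masks is *separated* if its end zones are pairwise disjoint and any regions $P,P'$ of two different masks satisfy

$$\Bigl|\,|P\cap P'|-|P||P'|/l\,\Bigr|\le\eta\,(|P|+|P'|).\tag{2}$$

A single mask is always separated.

*Lemma 3.1:* Independent uniform masks, conditioned on having disjoint end zones, are separated w.h.p. If $l/r^2\to\infty$, the conditioning is unnecessary.

*Proof:* First omit the conditioning. For given sets of places of sizes $p,p'\ge r$, Hoeffding's inequality shows that (2) fails with probability at most $2e^{-2\eta^2(p+p')}$. There are at most $e^{2\eta^4(p+p')}$ choices of these sets. Summing over sizes and pairs of masks, (2) fails somewhere with probability at most $e^{-\eta^2r}$ for large $r$.

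The end zones are disjoint with probability $e^{-O(r^2/l)}\ge e^{-O(\eta^4r)}$. Both claims follow, since $\eta\to0$ and $\eta^2r\to\infty$. ■

## IV. Covering a Run of Windows

The left side of (1) increases in both $\lambda$ and $z$, and it diverges as $z\to2$. The right side decreases in $z$ and diverges as $z\to1$. Hence $z(\lambda)$ is well defined, continuous and strictly decreasing, with limits 2 at zero and 1 at infinity. For $k\ge3$, define $\lambda_k$ by $z(\lambda_k)^{k-1}=2$.

For small $\lambda$, equation (1) reads $2\lambda/(2-z)+O(\lambda^2)=1/(z-1)$. Thus $z=2-2\lambda+O(\lambda^2)$, and

$$z^{-r}\sim2^{-r}e^{\lambda r}\qquad\text{when }\lambda=O((\ln r)/r).\tag{3}$$

We model matches by random intervals. For each finite nonempty interval $I$ of integers, take an independent Poisson number of copies of $I$, with mean $\lambda2^{-|I|-1}$. For a finite set $Y$ of integers, let $q_\lambda(Y)$ be the probability that these intervals cover $Y$. Put $p_m=p_m(\lambda)=q_\lambda([1,m])$ and

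$$\kappa=\frac{(1-e^{-\lambda})^2}{\lambda+\lambda^2},\qquad A=\max(2\lambda,1/\kappa)\ge1 .$$

*Lemma 4.1:* For $m\ge1$,

$$\kappa z^{-m}\le p_m\le\lambda z^{1-m}.$$

If $Y$ consists of $b$ intervals, then $q_\lambda(Y)\le A^bz^{-|Y|}$.

*Proof:* Let $N_i$ count the intervals that contain $i$. Each of them continues to $i+1$ with probability $1/2$, and a Poisson number of new intervals, with mean $\lambda/2$, starts there. So $(N_i)$ is a stationary Markov chain whose marginal law is Poisson with mean $\lambda$. It is reversible, because the interval process is invariant under reflection. Its kernel $Q$ satisfies

$$Q^m(N,0)=v_m(1-2^{-m})^N,\qquad v_m=e^{-\lambda(1-2^{-m})}.$$

Expanding the exponentials and using (1),

$$\sum_{m\ge1}z^m(v_{m-1}-v_m)=e^{-\lambda}\sum_{j\ge1}\frac{\lambda^j}{j!}\left(1+\frac{z-1}{1-z2^{-j}}\right)=1 .$$

Define $h(N)=\sum_{m\ge0}z^m\bigl(v_m-Q^m(N,0)\bigr)$. Then $h(0)=0$, and $0<h(1)\le h(N)\le Nh(1)<\infty$ for $N\ge1$. For such $N$,

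$$Qh(N)=\sum_{m\ge0}z^m(v_m-v_{m+1})+\frac{h(N)-1}{z}=\frac{h(N)}z .$$

Let $K$ be the restriction of $Q$ to the positive integers, and use the inner product given by the Poisson weights on those integers. Then $K$ is symmetric, $Kh=h/z$, and $p_m=\langle1,K^{m-1}1\rangle$.

Since $1\le h/h(1)$, we get $p_m\le z^{1-m}\langle1,h\rangle/h(1)\le\lambda z^{1-m}$. By the Cauchy–Schwarz inequality,

$$p_{2m+1}=\|K^m1\|^2\ge z^{-2m}\frac{\langle1,h\rangle^2}{\|h\|^2}\ge\kappa z^{-2m}.$$

Together with $p_{2m}\ge p_{2m+1}$, this proves the lower bound.

Finally, let the gaps of $Y$ have lengths $g_1,\dots,g_{b-1}$. Harris's inequality gives $q_\lambda(Y)\prod_ip_{g_i}\le p_{|Y|+\sum g_i}$. Hence $q_\lambda(Y)\le\lambda z\,\kappa^{1-b}z^{-|Y|}\le A^bz^{-|Y|}$. ■

The *trace* of an interval on $[1,m]$ is its intersection with $[1,m]$. For an interval $I\subseteq[1,m]$, let $e(I)$ be the number of its two ends at which it can be extended within $[1,m]$. Summing geometric series shows that the mean number of intervals with trace $I$ is

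$$\lambda2^{1-|I|-e(I)}.\tag{4}$$

*Lemma 4.2:* Fix $x$, and number a run of windows $1,\dots,m$. In a Poisson sample of load $\lambda$, the mean number of members for which $I$ is a maximal interval of matched windows in this run is (4). If $m\le r$, the sample covers the run at $x$ with probability exactly $p_m$.

*Proof:* Such a member must agree with $x$ in $r+|I|-1$ specified positions and disagree in $e(I)$ others. This gives (4). If two matched windows of a mask overlap, then all windows between them are matched. So for $m\le r$ each string has at most one maximal interval, and the counts for different $I$ are independent. ■

## V. Holes That Masks Cannot Remove

For a position $i$, let $Y_i$ be the set of windows containing $i$, so that $|Y_i|\le kr$. Let $s^{(i)}$ denote $s$ with position $i$ flipped.

*Lemma 5.1:* Fix any $k$ masks, a position $i$ and an integer $a\ge1$. Let $T,T'$ be independent Poisson samples of loads $\lambda,\lambda'$. Let $\rho$ be the probability that some set of at most $a$ members of $T$ covers $Y_i$ at a given string. Except with probability at most

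$$\exp\left(-\frac{\rho2^r}{10akr}\right)+\exp\left(-\frac{\lambda'\rho2^r}{16}\right),\tag{5}$$

there are at least $\lambda'\rho2^r/4$ members $s$ of $T'$ such that $T$ covers $Y_i$ at $s^{(i)}$.

*Proof:* Let $g$ be the fraction of strings $x$ at which at most $a$ members of $T$ cover $Y_i$. It is an increasing function of the independent indicators of the events $u\in T$, and $Eg=\rho$.

Deleting all copies of $u$ lowers $g$ by at most $kr2^{-r}$, since only strings matched by $u$ on a window of $Y_i$ can be lost. Each $x$ is lost for at most $a$ choices of $u$. Thus $Z=2^rg/(kr)$ satisfies the conditions of McDiarmid and Reed. The first term of (5) therefore bounds $\Pr\{g\le\rho/2\}$.

Given $T$ with $g>\rho/2$, the number of suitable $s$ is Poisson with mean $\mu\ge\lambda'\rho2^r/2$. By Chernoff's bound, it is below $\mu/2$ with probability at most $e^{-\mu/8}$. ■

Suppose that $S$ contains $T$ and $T'$, and that its members are at mutual distance at least two. Then each $s^{(i)}$ found by the lemma is a hole: it is not in $S$, and $s$ matches it on every window outside $Y_i$.

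The event in the lemma depends on the masks only through $i$ and the positions within $r-1$ places of $i$ in each mask. The number of possibilities for these data is at most

$$(l+1)^{2kr}=e^{o(r^2)}.\tag{6}$$

*Theorem 5.2:*

(a) Fix $k\ge2$ and $\lambda>0$ with $z=z(\lambda)$ satisfying $z^{k-1}<2$. If $n\ge(\lambda-o(1))2^r$, then w.h.p. every family of $k$ masks leaves at least $(2z^{1-k})^{r-o(r)}$ holes.

(b) Fix $\epsilon>0$. If $n\ge(3+\epsilon)2^r(\ln r)/r$, then any two masks fixed in advance leave a hole w.h.p. If $n\ge(5+\epsilon)2^r(\ln r)/r$, then w.h.p. every pair of masks leaves a hole.

*Proof:* Let $i$ be the first position of the first mask. Then $Y_i$ consists of one window of that mask and a run of at most $r$ windows in each other mask.

(a) Give $T$ a load $\lambda_-<\lambda$ with $z(\lambda_-)^{k-1}<2$, and give $T'$ the load $(\lambda-\lambda_-)/2$. Take $a=kr$, so that the limit on the number of covering strings is vacuous. By Harris's inequality and Lemmas 4.1 and 4.2,

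$$\rho\ge p_1p_r^{k-1}=\Omega\bigl(z(\lambda_-)^{-(k-1)r}\bigr).$$

Hence (5) is $\exp(-e^{\Omega(r)})$, which remains $o(1)$ after multiplication by (6). The number of holes is $\Omega(\rho2^r)$. Now let $\lambda_-$ increase to $\lambda$.

(b) Let $\alpha$ be 3 or 5. Take $\lambda=(\alpha+\epsilon/2)(\ln r)/r$, $\lambda'=(\epsilon/4)(\ln r)/r$ and $a=\lceil\ln^2r\rceil+1$. Let $m\le r$ be the length of the run of $Y_i$ in the second mask. Let $M$ count the members of $T$ that match a given $x$ somewhere on this run. Its mean $\mu$ is at most $\lambda r$.

Doubling the load multiplies the probability of each configuration of these members by $2^Me^{-\mu}$. Therefore

$$\Pr\{\text{the run is covered and }M\ge a\}\le2^{-a}e^{\lambda r}p_m(2\lambda)\le\tfrac12p_m(\lambda)$$

for large $r$. The last step holds because $e^{\lambda r}$ and $p_m(2\lambda)/p_m(\lambda)$ are $r^{O(1)}$, by Lemma 4.1 and (3).

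So at most $a-1$ members cover the run with probability at least $p_r/2$. Harris's inequality now gives $\rho\ge p_1p_r/2=\Omega(\lambda^2e^{\lambda r}2^{-r})$. Thus (5) is $\exp(-\Omega(r^{\alpha-3+\epsilon/2}))$. This tends to zero for $\alpha=3$, and for $\alpha=5$ it does so even after multiplication by (6). ■

## VI. Holes Under Separated Masks

In this section $\Pi$ is a separated family that does not depend on the sample. Fix a load $\lambda_0>0$, and write $z_0$ and $A$ for the corresponding constants of Section IV. Choose $\gamma\in(0,1/8]$ with $z_0\le2^{1-2\gamma}$, and put $\delta=\gamma/k$.

### A. Close and Far Strings

Fix $x$. The *stretches* of a string $u$ are the runs of the set of windows on which it matches $x$. Let $\sigma(u)$ be their number and $c(u)$ their total length. Let $P_j(u)$ be the union of the matched windows of mask $j$. Different stretches in one mask occupy disjoint positions, so

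$$\sum_j|P_j(u)|=c(u)+(r-1)\sigma(u).$$

Call $u$ *close* to $x$ if $|P_j(u)|\ge\delta l$ for at least two masks $j$, and *far* otherwise. If $u$ is far, (2) gives $|P_j\cap P_{j'}|\le(\delta+\eta)(|P_j|+|P_{j'}|)$ for all $j\ne j'$. Summing over pairs, we find that for large $r$,

$$\Bigl|\bigcup_jP_j(u)\Bigr|\ge(1-\gamma)\bigl(c(u)+(r-1)\sigma(u)\bigr).\tag{7}$$

*Lemma 6.1:* In a Poisson sample of load at most $\lambda_0$, w.h.p. no string $x$ has two close members.

*Proof:* If $s$ and $s'$ are both close to $x$, there are masks $j\ne j'$ with $|P_j(s)|\ge\delta l$ and $|P_{j'}(s')|\ge\delta l$. The two strings agree with each other on the intersection of these regions. By (2), it has at least $\delta^2l/2$ positions.

There are $e^{o(l)}$ pairs of regions, and the expected number of pairs of members is $e^{O(r)}=e^{o(l)}$. A given pair of members agrees on a given intersection with probability at most $2^{-\delta^2l/2}$. A union bound completes the proof. ■

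Let $f(Y)$ be the probability that the far members of a Poisson sample cover $Y$ at $x$. Let $Y^j$ be the part of $Y$ in mask $j$, identified with a subset of $[1,t]$.

*Lemma 6.2:* For large $r$, every load $\lambda\le\lambda_0$ and every set $Y$ with $b$ runs satisfy

$$f(Y)\le\prod_jq_\lambda(Y^j)+2^{-r/2}A^bz_0^{-|Y|}\le2A^bz_0^{-|Y|}.$$

*Proof:* Call a string *simple* if $\sigma(u)=1$, and *compound* if it is far and $\sigma(u)\ge2$. The numbers of simple members with different stretches are independent Poisson variables. By Lemma 4.2, their means are at most (4), with $m=t$. So the simple members cover $Y$ with probability at most $\prod_jq_\lambda(Y^j)$. By monotonicity in $\lambda$ and Lemma 4.1, this is at most $A^bz_0^{-|Y|}$.

It remains to bound the probability that the far members cover $Y$ and at least one of them is compound. This event is increasing, so we may take $\lambda=\lambda_0$.

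Condition on the compound members. Each such member $u$ removes at most $c(u)$ windows from $Y$ and adds at most $\sigma(u)$ runs. The simple members are independent of the compound ones, so they cover the remainder with probability at most

$$A^bz_0^{-|Y|}\prod_uA^{\sigma(u)}z_0^{c(u)}.$$

The expectation of the product, over the event that it is nonempty, is at most $e^W-1$, where

$$W=\lambda_02^{r-l}\sum_{u\text{ compound}}A^{\sigma(u)}z_0^{c(u)}.$$

A stretch of a given length has at most $kl$ locations. Using (7) and $z_0\le2^{1-2\gamma}$,

$$W\le\lambda_02^r\sum_{\sigma\ge2}\Bigl(Akl\,2^{-(1-\gamma)(r-1)}\sum_{c\ge1}2^{-\gamma c}\Bigr)^{\sigma}=2^{-(1-2\gamma)r+o(r)}.$$

Hence $e^W-1\le2^{-r/2}$ for large $r$. ■

### B. Counting the Candidates

For a nonempty set $\Delta$ of positions, let $Y(\Delta)$ be the set of windows that meet $\Delta$, and let $b(\Delta)$ be its number of runs. Define

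$$D(y)=\sum_{\Delta:\ |Y(\Delta)|=y}A^{b(\Delta)}.$$

*Lemma 6.3:* Let $k\ge2$. Then $D(y)=0$ for $y<(k-1)r$. Uniformly for larger $y$,

$$D(y)\le\begin{cases}e^{o(y)},&y\le\sqrt{rl},\\2^{y/k}e^{o(y)},&y>\sqrt{rl}.\end{cases}$$

*Proof:* Every position lies outside the end zones of at least $k-1$ masks. This proves the first claim.

A run of $Y(\Delta)$ has length at least $r$ unless it contains the first or last window of its mask. So $b(\Delta)\le y/r+2k\le(2k+1)y/r$. Consequently, both $A^{b(\Delta)}$ and the number of possible sets $Y=Y(\Delta)$ are $e^{o(y)}$. It remains to count the sets $\Delta$ for a given $Y$.

Let $R_j$ be the union of the windows in $Y^j$. Then $\Delta\subseteq R_1\cap R_2$, and $|R_j|\le y+rb(\Delta)=O(y)$. If $y\le\sqrt{rl}$, then (2) gives $|R_1\cap R_2|=O(y^2/l+\eta y)=o(y)$.

If $y>\sqrt{rl}$, choose $j$ with $|Y^j|\le y/k$. A position of $\Delta$ either begins a window in $Y^j$ or occupies one of the last $r-1$ places of mask $j$. This leaves at most $2^{y/k+r}$ choices for $\Delta$, and $r=o(y)$. ■

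### C. The Thresholds

*Theorem 6.4:* Let $\Pi$ be a separated family of $k$ masks, fixed in advance.

(a) Fix $\lambda>0$, put $z=z(\lambda)$, and suppose $n\le(\lambda+o(1))2^r$. If $z^k>2$, then w.h.p. $|H|\le(2z^{1-k})^{r+o(r)}$. In particular, w.h.p. there are no holes if $z^{k-1}>2$. If $z^k<2$, then w.h.p. $|H|\le(2z^{-k})^{l+o(l)}$.

(b) If $k=2$ and $n\le(3-\epsilon)2^r(\ln r)/r$ for a fixed $0<\epsilon<3$, then w.h.p. there are no holes.

*Proof:* Embed $S$ in a Poisson sample of load $\lambda_+\le\lambda_0$, and assume the conclusion of Lemma 6.1. Let $x$ be a hole. If no member of $S$ is close to $x$, then far members cover all windows at $x$. Otherwise exactly one member $s$ is close to $x$. It differs from $x$ on a nonempty set $\Delta$, and far members cover $Y(\Delta)$ at $x$.

The multiplicity of a close string is independent of the far members. So w.h.p. $|H|$ is bounded by a random variable whose mean is at most

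$$2^l\cdot2A^kz_0^{-kt}+\lambda_+2^r\sum_{\Delta\ne\emptyset}f(Y(\Delta)).\tag{8}$$

For $k=1$ there are no close strings, and the second term is omitted. By Lemma 6.2, the sum over $\Delta$ is at most $2\sum_yD(y)z_0^{-y}$.

(a) Take $\lambda_+=\lambda_0$ slightly above $\lambda$. If $z^k>2$, we can arrange that $z_0^k>2$. The first term of (8) is then $e^{-\Omega(l)}$. By Lemma 6.3, the values $y>\sqrt{rl}$ contribute $e^{-\Omega(\sqrt{rl})}$, and the others contribute at most $2^rz_0^{-(k-1)r}e^{o(r)}$.

If $z^k<2$, then $z_0^k<2$. Since $y\le kl$, Lemma 6.3 bounds (8) by $(2z_0^{-k})^le^{o(l)}$. In both cases, apply Markov's inequality and let $\lambda_0$ decrease to $\lambda$.

(b) Choose $\lambda_0$ so that $z_0=1.9$. Put $\lambda_+=(3-\epsilon/2)(\ln r)/r$ and $z_+=z(\lambda_+)$, so that $z_+\ge z_0$ for large $r$. Since $1.9^{5/4}>2$, the estimates in (a) show that the first term of (8) and all terms with $|Y(\Delta)|\ge5r/4$ total $o(1)$.

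Now let $|Y(\Delta)|<5r/4$. One mask, say the second, contributes at least $r$ windows, so the first contributes fewer than $r/4$. Let $d<r/4$ be the least integer such that $\Delta$ lies in the first $d$ and last $d$ places of the first mask. Choose a position $i\in\Delta$ that is the $d$th from one end. It lies in a run of $d$ windows of that mask.

The end zones are disjoint, so every run of $Y(\Delta)$ in the second mask has length at least $r$. There is therefore just one such run. Its length is $r+m$, where $m$ is the distance in the second mask between the extreme positions of $\Delta$. Applying Lemmas 6.2 and 4.1 to these two runs gives

$$f(Y(\Delta))\le\bigl(4\lambda_+^2z_+^{-r}+A^22^{-r/2}z_0^{-r}\bigr)z_0^{-d-m}.$$

Given $d$ and $m$, there are two choices for $i$. There are then at most $m+1$ choices for the interval of places spanned by $\Delta$ in the second mask. So the number of sets $\Delta$ is at most

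$$2(m+1)2^{\min(2d,\,m+1)}\le2(m+1)2^{2(d+m+1)/3}.$$

The resulting sum over $d$ and $m$ converges, because $2^{2/3}<1.9$. By (3), the remaining part of (8) is

$$O\bigl(\lambda_+^3e^{\lambda_+r}\bigr)+O\bigl(2^{r/2}1.9^{-r}\bigr)=o(1).\qquad■$$

Theorems 5.2 and 6.4 give the sharp thresholds $3\cdot2^r(\ln r)/r$ for two masks fixed in advance and $\lambda_k2^r$ for $k\ge3$ masks. They also answer the question of Section I.

*Corollary 6.5:* Suppose that $n/2^r\to\lambda>0$ and that $\ln2/\ln z(\lambda)$ is not an integer. Then w.h.p. the least size of a family of masks that leaves no hole is $\lfloor\ln2/\ln z(\lambda)\rfloor+2$.

*Proof:* Call this number $k$. Then $k\ge3$ and $z^{k-2}<2<z^{k-1}$. By Lemma 3.1 and Theorem 6.4(a), $k$ masks suffice. By Theorem 5.2(a), every family of $k-1$ masks leaves a hole, and hence so does every smaller family. ■

## VII. The Size of the Crossover Closure

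When there are too few masks to remove all holes, we can still count the holes that remain.

*Theorem 7.1:* Let $\Pi$ be a separated family of $k\ge1$ masks, fixed in advance. Suppose $n/2^r\to\lambda>0$, and put $z=z(\lambda)$. Then w.h.p.

$$|H|=\begin{cases}0,&2<z^{k-1},\\(2z^{1-k})^{r+o(r)},&z^{k-1}<2<z^k,\\(2z^{-k})^{l+o(l)},&z^k<2.\end{cases}$$

*Proof:* Theorems 5.2 and 6.4 give everything except the lower bound in the last case. For that bound, fix $\zeta>z$ with $\zeta^k<2$. Let $T\subseteq S$ be a Poisson sample of load $\lambda_-<\lambda$ with $z(\lambda_-)<\zeta$. By Lemma 4.1, we can fix $L$ with $p_L(\lambda_-)/16>\zeta^{-L}$.

Cut the windows of each mask into *blocks* of $L$ consecutive windows, the last of which may be shorter. A string *serves* a block at $x$ if it has exactly one stretch and this stretch lies inside the block. Let $C_x$ be the event that every block is covered at $x$ by members of $T$ that serve it. Different blocks involve disjoint sets of strings, so they are covered independently.

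*First moment.* Condition on a uniform string having a specified stretch $I$ of length at most $L$. Every other window either contains a known disagreement or has $r-o(r)$ unexposed positions. For windows of other masks, this uses (2). So there is no further stretch with probability $1-o(1)$. The mean number of members whose only stretch is $I$ is therefore at least $(1-o(1))\lambda_-2^{-|I|-1}$.

Compare this with the mean (4) for traces on a block. The ratio is at least $1-o(1)$ if $I$ avoids the ends of the block, and at least $1/4-o(1)$ otherwise. A minimal cover of a block has at most $L$ intervals, and at most two of them touch its ends. By thinning the traces, each block is thus covered with probability at least $(1-o(1))p_L/16\ge\zeta^{-L}$. Hence $\rho:=\Pr\{C_x\}\ge\zeta^{-kl}$ for large $r$.

*Second moment.* Fix a small $\beta>0$. Given $x$ and $x'$, call a window *bad* if they differ in at most $\beta r$ of its positions. Call a block bad if it contains a bad window, and let $B$ be the number of bad blocks. Call a string *shared* if it serves some block at $x$ and serves a block that is not bad at $x'$.

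Suppose a string matches $x$ on $w$ and matches $x'$ on a window $w'$ that is not bad. Then $x$ and $x'$ agree on $w\cap w'$, so $|w\cup w'|>(1+\beta)r$. The number $M$ of shared members is therefore Poisson with mean at most $\lambda_-(kl)^22^{-\beta r}=o(1)$.

Condition on the shared members. Discard the requirements for bad blocks at $x'$, and the at most $2M$ requirements that shared members help to meet. The remaining requirements involve disjoint sets of unshared strings, and each has at most its original probability. Consequently,

$$\Pr\{C_x\cap C_{x'}\}\le\rho^2\zeta^{LB}E\zeta^{2LM}=(1+o(1))\rho^2\zeta^{LB}.$$

We now average over $x'$. Let $R_j$ be the union of the bad windows of mask $j$, and let $p=|\bigcup_jR_j|$. A maximal interval of $R_j$ with $p'$ places contains $p'-r+1$ windows, and these meet at most $(p'-r+1)/L+2$ blocks. Thus $LB\le\sum_j|R_j|\le kp$ for large $r$.

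Each $R_j$ is a union of bad windows that contain no position more than twice. So $x$ and $x'$ differ in at most $2k\beta p$ positions of $\bigcup_jR_j$. For a given union, this has probability at most $2^{-(1-\mathrm{Ent}(2k\beta))p}$, where $\mathrm{Ent}$ is the binary entropy. There are $e^{o(p)}$ possible unions of size $p$. For small enough $\beta$, the average of $\zeta^{LB}$ is therefore at most

$$1+\sum_{p\ge r}\bigl(\zeta^k2^{\mathrm{Ent}(2k\beta)-1}\bigr)^pe^{o(p)}=1+o(1).$$

By Chebyshev's inequality, w.h.p. $C_x$ holds for at least $2^l\zeta^{-kl}/2$ strings $x$. All of them lie in $CC_\Pi(S)$, and $n=e^{o(l)}$. Letting $\zeta$ decrease to $z$ completes the proof. ■

For $k=1$, the theorem shows that the ordinary crossover closure grows by a factor $2/z(\lambda)$ per window. This corrects the approximation in equations (6) and (7) of [1]. That approximation gives a factor tending to $3/2$ as $\lambda\to0$, whereas $2/z(\lambda)$ tends to 1.

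## VIII. Discussion

### A. Detector Storage

Recording which chunks occur takes $kt2^r$ bits. Just below the threshold, this is about $k/\lambda_k$ bits per bit of self data. Solving (1) numerically gives the following values.

| $k$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| $\lambda_k$ | 0.608 | 1.032 | 1.346 | 1.594 |
| $k/\lambda_k$ | 4.93 | 3.88 | 3.71 | 3.76 |

Thus five separated masks can represent a random self set exactly, with chunk tables less than four times the size of the data. In the database language of [1], the decomposition of $S$ into its $kt$ windows then has a lossless join. For large $\lambda$, the left side of (1) is asymptotic to $e^\lambda$, so $\lambda_k=\ln(k/\ln2)+o(1)$ as $k\to\infty$. Further masks therefore bring only logarithmic gains in the threshold.

### B. Choosing the Masks

The condition on end zones cannot simply be dropped. Suppose $l=o(r^2)$, $n/2^r\to\lambda>0$, and $k\ge2$ masks are drawn independently without conditioning. Put $d=\lceil(r^2l)^{1/4}\rceil$, so that $d=o(r)$ and $d^2/l\to\infty$. Then w.h.p. some position lies in the first $d$ places of two masks. Using this position in the proof of Theorem 5.2(a), with $\rho\ge p_d^2p_r^{k-2}$, produces holes whenever $z^{k-2}<2$. In this range of $l$, unconditioned random masks waste at least one mask.

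### C. Limits of the Analysis

The results are asymptotic and concern uniformly random self sets. For structured data, holes may be useful generalizations [1], [5]. The critical cases $z^{k-1}=2$ and $z^k=2$ of Theorem 7.1 are not treated. For two masks tailored to the sample, we determine the threshold only up to a constant between 3 and 5 in front of $2^r(\ln r)/r$.

Every $r$-chunk hole is also a hole for negative detection with $r$-contiguous bits, so Theorem 5.2 applies to that rule as well. The upper bounds do not transfer, because an absent chunk need not extend to a valid full-length detector.

## IX. Conclusion

We determined how many permutation masks make $r$-chunk detection exact on a random binary self set, when $l/r\to\infty$ and $\ln l=o(r)$. With masks fixed in advance, the best thresholds are $2^{r/2+o(r)}$ for one mask, $3\cdot2^r(\ln r)/r$ for two, and $\lambda_k2^r$ for any fixed $k\ge3$. From three masks on, random masks with disjoint end zones are asymptotically as good as masks tailored to the sample. The same function $z(\lambda)$ that fixes these constants also gives the typical size of the crossover closure.
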